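\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\la{\langle}
\def\ra{\rangle}

\title{The Price of Universality for Tensor Methods\\ in Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many oracle calls are lost in unconstrained convex minimization when the smoothness of the objective is unknown. A smoothness class is given by any system of H\"older conditions on derivatives of orders at least two, in the Euclidean norm. Let $\cN$ be the dimension-free complexity of the best deterministic method that knows the class. We construct one tensor method which receives the accuracy $\epsilon$ and a bound on the distance to a minimizer, but no smoothness parameters. On every class involving orders at most $p$, it makes $\cO(\cN+\log p)$ calls, with an absolute constant. For any prescribed list of $K$ classes, of bounded or unbounded order, a variant makes $\cO(\cN+\log K)$ calls. We prove that the term $\log K$ is optimal, and that $\log p$ cannot be replaced by $o(\log\log p)$. Finally, for every deterministic method there is a class of unbounded order with $\cN\le1$ on which that method needs any prescribed subpolynomial number of calls along a sequence $\epsilon\to0$. Derivatives are exact, and only oracle calls are counted.
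\end{abstract}

\section{Introduction}

\subsection{Motivation}
Grapiglia and Nesterov \cite{GN} extended the tensor methods of \cite{NES21} to convex functions whose $p$th derivative is $\nu$-H\"older continuous. Their accelerated scheme needs $\cO(\epsilon^{-1/(p+\nu)})$ iterations when $\nu$ is known. For its \emph{universal} version, which does not use $\nu$, they proved the weaker bound $\cO(\epsilon^{-p/[(p+1)(p+\nu-1)]})$. They also gave a lower bound of order $\epsilon^{-2/[3(p+\nu)-2]}$ for a class of tensor methods.

The exponent in that lower bound has since been attained by means of Monteiro--Svaiter acceleration \cite{MS}: up to a logarithm for known $\nu$ \cite{SJM}, and without it for $\nu=1$ \cite{CHJJS,KG}. For $p=2$, the optimal method of \cite{CHJJS} adapts to $\nu$ and to the H\"older constant; see \cite{AGA} for an extension to inexact Lipschitz Hessians. The nonaccelerated method of \cite{DMN} adapts to H\"older conditions on both the second and the third derivative. The complexity under two simultaneous bounds is studied in \cite{ASS,DORN}, with constants that depend on the order.

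These results concern one or two orders, fixed in advance. However, the smoothness of $f$ is described by the whole system of its H\"older constants $H_{f,p}(\nu)$. The best order depends on the accuracy and may grow without bound, and several conditions together can say more than any one of them. So the question behind \cite{GN} remains: \emph{can a method that knows none of these constants do as well as a method that knows all of them?} Running $K$ candidate methods in turn multiplies the cost by $K$, and here there are infinitely many candidates.

Let $\cN_{\cH}(\epsilon,R)$ be the deterministic dimension-free complexity of the class defined by a system $\cH$ of H\"older conditions, when $\cH$ is known and a minimizer lies within distance $R$ of the starting point. We prove three results.
\begin{enumerate}
\item One method, which is given $\epsilon$ and $R$ but not $\cH$, finds an $\epsilon$-solution in at most
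\[
C\,\bigl(\cN_{\cH}(\epsilon,R)+\ln p\bigr)
\]
calls, for every $p$ and every system $\cH$ of orders at most $p$ that $f$ satisfies. The constant $C$ is absolute. For a prescribed list of $K\ge2$ systems, which may have unbounded order, a variant has additive term $\ln K$ (Theorem \ref{thm:main}).
\item Universality is not free. There are $K$ ordinary H\"older classes, each solvable in one call, whose union requires $\lfloor\log_2K\rfloor$ calls from any deterministic method, even in dimension one. Thus the price of adapting to $K$ classes is additive, and in the worst case it is of exact order $\log K$. The same example shows that $\ln p$ cannot be replaced by $o(\ln\ln p)$ (Theorem \ref{thm:K}).
\item No deterministic method is optimal for all systems, even asymptotically and with constants depending on the system. Every such method needs any prescribed subpolynomial number of calls, along a sequence $\epsilon\to0$, on some system of unbounded order with $\cN_{\cH}\le1$ (Theorem \ref{thm:no}).
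\end{enumerate}
A price of adaptivity is known in stochastic optimization \cite{CH}. Here it appears with an exact oracle. All our bounds count oracle calls, and we make no claim about arithmetic cost.

Our method does not select an order. It takes a weighted median of the gradients predicted by many polynomial models, and each rejected step increases the weight of the models that were right. The weights follow the halving algorithm \cite{LIT}, in its form for specialists \cite{FSSW}, and the median is used as in \cite{MIN}. The outer scheme combines the damped step of \cite{CHJJS}, the ball constraint of \cite{BALL}, and an additive tolerance as in \cite{NES15}. The models come from Bang's approach to quasi-analytic functions \cite{BANG}. The negative results use an idea of Mandelbrojt \cite{MAN}, who wrote an arbitrary smooth function as a sum of two quasi-analytic ones.

\subsection{Contents}
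Section 2 defines the classes and their complexity. Section 3 introduces the local models, and Section 4 presents and analyzes the method. Section 5 contains the lower bounds, from which we deduce the optimality of the method and the limits of universality. Two univariate estimates are proved in Appendix A.

\subsection{Notations and Generalities}
We work in $\R^n$ with the standard Euclidean norm. Any other known Euclidean norm reduces to this one by a linear change of variables. We write $D^pf(x)[h]^p$ for the $p$th derivative of $f$ at $x$ along $h$. The norm of a symmetric multilinear form is its largest absolute value on unit vectors. By a theorem of Banach \cite{BAN}, it is enough to take all these vectors equal. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Problem Statement}

Consider the problem $\min_{x\in\R^n}f(x)$, where $f$ is convex and $P$ times continuously differentiable, $2\le P\le\infty$. We are given a point $x_0$ and numbers $\epsilon,R>0$, and we assume that $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. An \emph{$\epsilon$-solution} is a point $x$ with $f(x)-f(x^*)\le\epsilon$. One \emph{call of the oracle} returns the value of $f$ and its derivatives of orders up to $P$ at one point. All methods are deterministic. As in \cite{GN}, let
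\[
H_{f,p}(\nu)=\sup_{x\ne y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|^{\nu}},\qquad 0\le\nu\le1 .
\]

A \emph{system} $\cH$ is a nonempty set of triples $(p,\nu,H)$ with an integer $p\ge2$, $\nu\in[0,1]$ and $H\in(0,\infty)$. Its \emph{order} is the supremum of these $p$. We say that $f$ \emph{satisfies} $\cH$ if this order is at most $P$ and $H_{f,p}(\nu)\le H$ for all triples in $\cH$.

The complexity $\cN_{\cH}(\epsilon,R)$ is the least $N$ such that, in each dimension, some method finds an $\epsilon$-solution in at most $N$ calls for every $f$ as above that satisfies $\cH$. This method may depend on $\cH$, $\epsilon$, $R$ and $n$. In this definition we take $P=\infty$, which can only make the benchmark smaller.

The \emph{exponent} of a triple is $\alpha=p-1+\nu\ge1$. Define
\begin{equation}\label{eq:r}
\omega(\tau)=\inf_{(p,\nu,H)\in\cH}H\tau^{p-1+\nu},\qquad
r(\gamma)=\int_0^\infty\max\Bigl\{0,\ln\frac{\gamma}{\omega(\tau)}\Bigr\}\,d\tau\in(0,\infty].
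\end{equation}
This is a form of the logarithmic integral in the Denjoy--Carleman theorem. We call $r$ the \emph{radius} of $\cH$. It measures how far from a query point the gradient can be predicted with error $\gamma$. For a single triple,
\begin{equation}\label{eq:single}
r(\gamma)=\alpha(\gamma/H)^{1/\alpha}.
\end{equation}

\begin{lemma}\label{lem:r}
The value $r(\gamma)$ is the supremum of the corresponding values for the finite subsystems of $\cH$. Suppose that $r$ is finite at some point, as it is when $\cH$ is finite. Then $\ln\omega$ is a finite concave function of $\ln\tau$, with nonincreasing right slope $\alpha(\tau)\ge1$. If $\bar\tau$ denotes the inverse of $\omega$, then
\begin{equation}\label{eq:rform}
r(\gamma)=\int_0^{\bar\tau(\gamma)}\alpha(\tau)\,d\tau=\int_0^\gamma\bar\tau(u)\frac{du}{u}.
\end{equation}
Moreover, $t\mapsto\ln r(e^t)$ is convex, with derivative $\bar\tau(e^t)/r(e^t)\in(0,1]$.
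\end{lemma}

\begin{proof}
A countable dense subset of $\cH$ defines the same $\omega$, so the first claim follows by monotone convergence. If $\omega$ vanishes at some $\tau>0$, it vanishes on $(0,\tau]$ and $r\equiv\infty$. Otherwise $\ln\omega$ is finite, and it is an infimum of affine functions of $\ln\tau$ with slopes at least one. For $\tau<\bar\tau(\gamma)$ we have
\[
\ln\frac{\gamma}{\omega(\tau)}=\int_\tau^{\bar\tau(\gamma)}\alpha(s)\frac{ds}s=\int_{\omega(\tau)}^{\gamma}\frac{du}u ,
\]
and integration in $\tau$ gives (\ref{eq:rform}). The function $t\mapsto\bar\tau(e^t)$ is log-convex, and hence so is $r(e^t)=\int_0^\infty\bar\tau(e^{t-s})\,ds$. The formula for the derivative and the inequality $r\ge\bar\tau$ follow from (\ref{eq:rform}).
\end{proof}

Our upper and lower bounds are linked by the following condition on an integer $N\ge1$:
\begin{equation}\label{eq:CN}
r(e^t\gamma_N)\ge\frac{tR}{192N^{3/2}}\quad\text{for all }t\in[1,N],\qquad\text{where }\gamma_N=\frac{4\epsilon\sqrt N}{R}.
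\end{equation}

\section{Local models}

Taylor polynomials use one H\"older condition at a time, and this may lose a lot. For the system $\{(k,1,k!):2\le k\le p\}$ and a fixed $\gamma\le1$, each triple has radius at most $e$ by (\ref{eq:single}), whereas (\ref{eq:rform}) gives $r(\gamma)\sim\ln p$. We therefore allow other coefficients in front of the derivatives.

A \emph{pattern} is a tuple of integers $\pi=(q;n_0,\dots,n_L)$ with $q\ge1$, $L\ge0$, $n_l\ge0$ and $1\le\sum_ln_l\le2(L+1)$. Put $q_l=3^lq$ and $s_l=n_l/\sum_kn_k$. The \emph{order} of $\pi$ is $q_L+1$.

A pattern defines a rule for estimating $g(1)$ from the derivatives of a univariate function $g$ at zero. Start with the Taylor polynomial of degree $q_L$, centered at zero. For $l=L,L-1,\dots,0$, discard the terms of degree above $q_l$ in the expansion about the current center, and then re-expand the resulting polynomial about the point lying $s_l$ further to the right. The last center is $1$. The value of the last polynomial there equals $\sum_{j=0}^{q_L}w_jg^{(j)}(0)/j!$, where the numbers $w_j$ depend only on $\pi$. The corresponding model of $f(y+h)$ is
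\begin{equation}\label{eq:model}
\Phi^\pi_y(h)=f(y)+\sum_{j=0}^{q_L}\frac{w_j}{(j+1)!}D^{j+1}f(y)[h]^{j+1}.
\end{equation}
For $L=0$ this is the Taylor polynomial of degree $q+1$. We say that $\pi$ is \emph{$(\eta,T)$-accurate} for $f$ if
\[
\|\nabla f(y+h)-\nabla\Phi_y^\pi(h)\|\le\eta\quad\text{for all }y\in\R^n\text{ and }\|h\|\le T .
\]

\begin{lemma}\label{lem:model}
Let $\cH$ be a finite system of order $p$, and let $\gamma>0$. There is a pattern of order at most $p$ that is $(\kappa\gamma,\kappa r(\gamma)/256)$-accurate for every $\kappa\in(0,1]$ and every $f$ satisfying $\cH$. If $\cH$ consists of one triple, its model is the Taylor polynomial of degree $p$.
\end{lemma}

The proof is given in Appendix A.1. The pattern depends on $\gamma$, and a method passes through many levels of accuracy. The next lemma shows that two patterns are enough for a whole run.

\begin{lemma}\label{lem:two}
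Let $c=10^{-7}$, and suppose that (\ref{eq:CN}) holds. There are $m\in[1,N]$ and patterns $\pi_1,\pi_2$, depending only on $\cH,N,\epsilon,R$ and of order at most that of $\cH$, with the following property. If $f$ satisfies $\cH$, $\eta>0$, $\xi=m\eta/\gamma_N$ and
\begin{equation}\label{eq:cover}
T\le\frac{cR}{N^{3/2}}\min\{N,\;m\xi,\;m\xi^{1/m}\},
\end{equation}
then $\pi_1$ or $\pi_2$ is $(\eta,T)$-accurate for $f$.
\end{lemma}

\begin{proof}
Let $\rho=R/(768N^{3/2})$. By Lemma \ref{lem:r}, some finite subsystem has $r(e^t\gamma_N)\ge2t\rho$ for $t=1,\dots,N$. Replace $\cH$ by this subsystem. By monotonicity, the function $u(t)=r(e^t\gamma_N)/\rho$ satisfies $u(t)\ge t$ on $[1,N]$.

Let $m$ minimize $u(t)/t$ on $[1,N]$. Since $(\ln u)'\le1$, the optimality condition gives $(\ln u)'(m)\le1/m$, with equality if $m<N$. As $\ln u$ is convex,
\[
u(-\ln m)\ge u(m)\,e^{-(m+\ln m)/m}\ge m/4 .
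\]
Let $\pi_1$ be given by Lemma \ref{lem:model} for $\gamma=\gamma_N/m$. It is $(\eta,T)$-accurate whenever
\begin{equation}\label{eq:pi1}
T\le m\rho\min\{1,\xi\}/1024 .
\end{equation}
Note that $11\cdot768\cdot1024\,c\le1$. If $m=N$, then (\ref{eq:cover}) implies (\ref{eq:pi1}), and we take $\pi_2=\pi_1$. The same implication holds for any $m$ when $\xi\le me^{2m}$, because then $\xi^{1/m}\le11$.

It remains to treat $m<N$ and $\xi>me^{2m}$. Put $\gamma=e^m\gamma_N$ and $\tau=\bar\tau(\gamma)$. The equality $(\ln u)'(m)=1/m$ means that $r(\gamma)=m\tau$, so $\tau\ge\rho$. Choose a triple, with exponent $\alpha$, for which $H\tau^\alpha=\omega(\tau)=\gamma$. The slope of $\ln\omega$ is at least $\alpha$ to the left of $\tau$. Hence (\ref{eq:rform}) gives $r(\gamma)\ge\alpha\tau$, that is, $\alpha\le m$.

Let $\pi_2$ be the Taylor pattern of this triple, and put $b=\ln(\eta/\gamma)$. Then $b\ge m$, and $s\mapsto se^{b/s}$ decreases on $(0,b]$. By Lemma \ref{lem:model} and (\ref{eq:single}), $\pi_2$ is $(\eta,T)$-accurate for all $T$ up to
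\[
\frac{\alpha\tau e^{b/\alpha}}{256}\ge\frac{m\rho\,e^{b/m}}{256}=\frac{m\rho}{256}\Bigl(\frac{\xi}{me^m}\Bigr)^{1/m}\ge\frac{m\rho\,\xi^{1/m}}{1024}.
\]
This range contains every $T$ satisfying (\ref{eq:cover}).
\end{proof}

\section{A universal accelerated tensor scheme}

The method uses a \emph{prior}: numbers $\mu(\pi)\ge0$, with sum at most one, attached to the patterns of order at most $P$. A pattern of order at most $p$ has $q\le p$ and $L\le\log_3p$, and for each $L$ there are at most $\binom{3L+3}{L+1}\le8^{L+1}$ choices of $(n_l)$. Thus there are at most $10p^3$ such patterns, and we may use the \emph{standard prior}
\begin{equation}\label{eq:prior}
\mu(\pi)=\frac1{10p^5}\quad\text{for }\pi\text{ of order }p .
\end{equation}

The method works in stages of lengths $M=1,2,4,\dots$. A stage uses the quantities
\[
D=\frac{8R}{\sqrt M},\qquad T_i=2^{-i}D\quad(0\le i\le\log_2M),\qquad\eta_j=\frac{2^j\epsilon}{5R\sqrt M}\quad(0\le j<M).
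\]
An \emph{expert} is a pair $e=(\pi,J)$, where $\mu(\pi)\ge2^{-M}$ and $J=(J_0,\dots,J_{\log_2M})$ has entries in $\{0,\dots,M\}$. It represents the guess that $\pi$ is $(\eta_j,T_i)$-accurate whenever $j\ge J_i$. There are finitely many experts. Each has a weight $W_e$, whose initial value is
\begin{equation}\label{eq:W}
W_e=\mu(\pi)(M+1)^{-1-\log_2M}.
\end{equation}
Given $(i,j)$, an expert is \emph{active} if $J_i\le j$ and $W_e>0$. At a point $y$, the predictions of the active experts are combined into the smoothed median
\begin{equation}\label{eq:G}
G(h)=\arg\min_{u\in\R^n}\sum_{e=(\pi,J)\text{ active}}W_e\sqrt{\eta_j^2+\|u-\nabla\Phi_y^\pi(h)\|^2}.
\end{equation}

\begin{mdframed}
\noindent\textbf{Algorithm 1. Universal Tensor Method over All Orders}\\[0.15cm]
\textbf{Step 0.} Take $x_0$, $\epsilon$, $R$ and a prior $\mu$. Set $M:=1$.\\
\textbf{Step 1.} Set $x:=x_0$, $v:=x_0$, $A:=0$, $j:=0$, and define the weights by (\ref{eq:W}).\\
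\textbf{Step 2.} Perform the following iteration $M$ times.\\
\textbf{Step 2.1.} Compute
\[
a=2^{-j}\frac{R^2}{\epsilon},\quad\theta=\frac a{A+a},\quad y=(1-\theta)x+\theta v,\quad i=\min\Bigl\{\Bigl\lfloor\log_2\frac1\theta\Bigr\rfloor,\log_2M\Bigr\}.
\]
If no expert is active, go to Step 2.4.\\
\textbf{Step 2.2.} Call the oracle at $y$. Find $h$ and $\hat a\in(0,a]$ such that
\begin{equation}\label{eq:step}
h=-\theta\hat a\,G(h),\qquad\|h\|\le\theta D,\qquad\hat a=a\ \text{ or }\ \|h\|=\theta D .
\end{equation}
Call the oracle at $z=y+h$.\\
\textbf{Step 2.3.} If $\|\nabla f(z)-G(h)\|>5\eta_j$, go to Step 2.4. Otherwise the iteration is \emph{successful}. Set $v:=v-\hat a\nabla f(z)$, $A:=A+\hat a$ and $j:=\max\{j-1,0\}$. If $f(z)<f(x)$, set $x:=z$. If $A\ge R^2/\epsilon$, return $x$ and stop. Otherwise end the iteration.\\
\textbf{Step 2.4.} The iteration is \emph{unsuccessful}. For each active expert $e=(\pi,J)$, multiply $W_e$ by $4/3$ if $\|\nabla f(z)-\nabla\Phi^\pi_y(h)\|\le\eta_j$, and by $0$ otherwise. Set $j:=j+1$.\\
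\textbf{Step 3.} Set $M:=2M$ and go to Step 1.
\end{mdframed}

\begin{remark}
The objective in (\ref{eq:G}) is strictly convex, and its minimizer lies in the convex hull of the predictions. Hence $G$ is well defined and continuous. By Brouwer's theorem, the map sending $h$ to the projection of $-\theta aG(h)$ onto the ball of radius $\theta D$ has a fixed point, which solves (\ref{eq:step}). Finding it requires no further oracle calls. For $P=2$ we have $G(h)=\nabla f(y)+\nabla^2f(y)h$, and (\ref{eq:step}) is a convex trust-region subproblem.
\end{remark}

Call a successful iteration \emph{full} if $\hat a=a$, and \emph{damped} otherwise. Our first lemma uses only convexity.

\begin{lemma}\label{lem:pot}
If Algorithm 1 stops, it returns an $\epsilon$-solution. A stage of length $M$ contains at most $M/32$ damped iterations.
\end{lemma}

\begin{proof}
Write $\Delta(x)=f(x)-f(x^*)$ and $E=A\Delta(x)+\frac12\|v-x^*\|^2$. Consider a successful iteration, let $g=\nabla f(z)$, and mark the new values by a plus sign. Since $v-z=-h/\theta-(A/a)(x-z)$, convexity gives
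\[
\la g,v-x^*\ra\ge\Delta(z)-\frac{\la g,h\ra}{\theta}-\frac Aa\bigl(\Delta(x)-\Delta(z)\bigr).
\]
On the right we may replace $\Delta(z)$ by $\Delta(x_+)=\min\{\Delta(x),\Delta(z)\}$. Multiplying by $\hat a\le a$ and expanding $\|v_+-x^*\|^2$, we obtain
\[
E_+-E\le\frac{\hat a}{\theta}\la g,h\ra+\frac{\hat a^2}2\|g\|^2
=\frac{\hat a^2}{2}\|g-G(h)\|^2-\frac{\|h\|^2}{2\theta^2}
\le\frac{R^2}{2M}-\frac{\|h\|^2}{2\theta^2}.
\]
Here we used (\ref{eq:step}) and $5a\eta_j=R/\sqrt M$. Unsuccessful iterations do not change $E$, and initially $E\le R^2/2$. Hence, at any moment of the stage at which $k$ damped iterations have occurred,
\[
0\le A\Delta(x)\le E\le R^2-kD^2/2 .
\]
Both claims follow.
\end{proof}

The next lemma shows that an accurate pattern is rarely outvoted.

\begin{lemma}\label{lem:vote}
Let $\mu(\pi)\ge2^{-M}$. In a stage of length $M$, the number of unsuccessful iterations at which $\pi$ is $(\eta_j,T_i)$-accurate for $f$ is at most $C\bigl(\ln(1/\mu(\pi))+\ln^2(2M)\bigr)$.
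\end{lemma}

\begin{proof}
Consider an unsuccessful iteration with some active experts. Let $g_e$ be their predictions at $h$, and put $g=\nabla f(z)$, $\eta=\eta_j$ and $d=\|G(h)-g\|>5\eta$. Compare the objective in (\ref{eq:G}) at $G(h)$ and at $g$, using $s\le\sqrt{\eta^2+s^2}\le\eta+s$. This shows that the weighted mean of
\[
\|G(h)-g_e\|-\|g-g_e\|
\]
is at most $\eta$. This quantity is at least $d-2\eta$ if $\|g-g_e\|\le\eta$, and at least $-d$ in any case. If the experts with $\|g-g_e\|\le\eta$ carried $3/4$ or more of the active weight, the mean would be at least $(d-3\eta)/2>\eta$. So they carry less, and Step 2.4 never increases the total weight. In particular, all weights stay at most one.

Let $J_i$ be the least $j<M$ for which $\pi$ is $(\eta_j,T_i)$-accurate, and let $J_i=M$ if there is none. Since $\|h\|\le\theta D\le T_i$, the weight of the expert $(\pi,J)$ is never set to zero. It is multiplied by $4/3$ at every iteration counted in the lemma. The bound now follows from (\ref{eq:W}).
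\end{proof}

We can now bound the number of calls.

\begin{theorem}\label{thm:upper}
Let $f$ satisfy $\cH$, and suppose that (\ref{eq:CN}) holds. If the patterns of Lemma \ref{lem:two} satisfy $\mu(\pi_1),\mu(\pi_2)\ge2^{-\Lambda}$, then Algorithm 1 returns an $\epsilon$-solution after at most $C(N+\Lambda)$ calls of the oracle.
\end{theorem}

\begin{proof}
Let $c$ and $m$ be as in Lemma \ref{lem:two}, and put $c_1=c/320$. Suppose that a stage of length $M\ge\max\{N/c_1^2,\Lambda\}$ is completed without stopping. Throughout this stage, $b=A\epsilon/R^2<1$ and $\theta=\theta(b,j)=2^{-j}/(b+2^{-j})$. Define
\[
\zeta_j=\frac{2^jm}N,\qquad\bar\theta_j=\frac{c_1m}{N}\,\zeta_j^{1/m},\qquad j^*(b)=\min\{j\ge0:\theta(b,j)\le\bar\theta_j\}.
\]
By monotonicity, $\theta(b,j)\le\bar\theta_j$ exactly when $j\ge j^*(b)$, and $j^*$ is nonincreasing in $b$. Moreover,
\begin{equation}\label{eq:j0}
j^*(0)\le1+(m+1)\log_2\frac{N}{c_1m}\le\frac{3N}{c_1}.
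\end{equation}

\emph{Unsuccessful iterations with $j\ge j^*(b)$.} For such $j$ we have $2^{-j-1}\le\theta\le\bar\theta_j$. This gives $1/2\le c_1\zeta_j^{1+1/m}$, so $\zeta_j\ge1$. Therefore $\bar\theta_j\ge c_1/N\ge1/M$, and
\[
2^{-i}\le\max\{2\theta,1/M\}\le2\bar\theta_j .
\]
Put $\lambda=\sqrt{N/M}\le c_1$. Then $\xi=m\eta_j/\gamma_N=\lambda\zeta_j/20$, so $\min\{\xi,\xi^{1/m}\}\ge\lambda\zeta_j^{1/m}/20$. Consequently,
\[
T_i=\frac{R}{N^{3/2}}\,8\lambda N2^{-i}\le\frac{R}{N^{3/2}}\min\bigl\{8c_1N,\;16c_1\lambda m\zeta_j^{1/m}\bigr\},
\]
and (\ref{eq:cover}) holds for $(\eta_j,T_i)$. By Lemmas \ref{lem:two} and \ref{lem:vote}, the number $B$ of these iterations satisfies
\begin{equation}\label{eq:B}
B\le C\bigl(\Lambda+\ln^2(2M)\bigr).
\end{equation}

\emph{Successful iterations with $j\le j^*(b)$.} Let $S$ be their number, and consider a full one. Then $j^*(b)\ge1$, since a full iteration with $j=0$ stops the method. Put $d=2^{-(j^*(b)-1)}$. The minimality of $j^*(b)$ gives
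\[
\frac d{b+d}>\frac{c_1m}N\Bigl(\frac m{Nd}\Bigr)^{1/m},\qquad\text{and so}\qquad d\ge\frac{c_1m}N(b+d)^{\frac m{m+1}}.
\]
The new value of $b$ satisfies $b_+\ge b+d/2$. By concavity,
\[
b_+^{\frac1{m+1}}-b^{\frac1{m+1}}\ge\frac{d\,(b+d)^{-\frac m{m+1}}}{2(m+1)}\ge\frac{c_1}{4N}.
\]
Since $b$ never decreases and stays below one, there are at most $4N/c_1$ such full iterations. By Lemma \ref{lem:pot}, $S\le4N/c_1+M/32$.

\emph{The remaining iterations.} They are unsuccessful with $j<j^*(b)$, or successful with $j>j^*(b)$. In both cases the update of $j$ reduces $|j-j^*(b)|$ by one. This distance equals $j^*(0)$ initially. The updates of $b$ increase it by at most $j^*(0)$ in total, and the other updates of $j$ by at most $B+S$. Using (\ref{eq:j0}) and $N/c_1\le c_1M$, we get
\[
M\le2j^*(0)+2B+2S\le14c_1M+M/16+2B .
\]
Hence $M\le3B$, and (\ref{eq:B}) yields $M\le C(1+\Lambda)$.

Thus the method stops in a stage of length $M\le C(N+\Lambda)$. An iteration makes at most two calls, so all the stages together make at most $4M$. The output is an $\epsilon$-solution by Lemma \ref{lem:pot}.
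\end{proof}

For a single H\"older condition the bound becomes explicit.

\begin{corollary}\label{cor:holder}
For $2\le p\le P$ and $\nu\in[0,1]$, put $s=p+\nu$ and $Q=H_{f,p}(\nu)R^{s}/\epsilon$. With the standard prior, the number of calls made by Algorithm 1 is at most
\[
C\inf_{p,\nu}\Bigl(\min\bigl\{Q^{\frac2{3s-2}},\;s^{-2}Q^{\frac2s}\bigr\}+\ln p\Bigr).
\]
\end{corollary}

\begin{proof}
Fix $p$ and $\nu$ with $0<Q<\infty$; the case $Q=0$ follows by taking $H$ arbitrarily small. For the triple $(p,\nu,H_{f,p}(\nu))$ we have $\alpha=s-1$, and (\ref{eq:single}) gives
\[
r(e^t\gamma_N)\ge\alpha e^{t/\alpha}R\,(\sqrt N/Q)^{1/\alpha}.
\]
Since $\alpha e^{t/\alpha}\ge t$, condition (\ref{eq:CN}) holds if $N^{(3s-2)/2}\ge Q$. Since $t\le N$, it also holds if $N^{s/2}\ge Q/\alpha^{\alpha}$. Finally, $\alpha^{\alpha/s}\ge s/4$, and (\ref{eq:prior}) allows $\Lambda=\log_2(10p^5)$ in Theorem \ref{thm:upper}.
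\end{proof}

In particular, the exponent of the lower bound in \cite{GN} is attained for all $p$ and $\nu$ by the same method.

\section{Lower complexity bounds and the limits of universality}

In the lower bounds below, $x_0=0$ and $P=\infty$. They remain valid if the oracle reveals $f$ in an arbitrarily small neighborhood of the query point.

\subsection{Hard functions for an arbitrary system}

We use a chain of differences, as in \cite{ASS,GN,NES21}, with links that are affine near the origin, as in \cite{DORN}. Here the links are fitted to the system, and their weights decay geometrically.

\begin{lemma}\label{lem:hard}
Suppose that (\ref{eq:CN}) fails. Then there are a convex $C^\infty$ function $F:\R^N\to\R$ and a countable set $\cU$ of $2N\times N$ matrices with orthonormal columns such that:
\begin{itemize}
\item[(a)] $F$ satisfies $\cH$, each of its derivatives of positive order is bounded, and $\min F=0$ is attained at a point of norm $R$;
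\item[(b)] for every method there is $U\in\cU$ such that, on the function $x\mapsto F(U^Tx)$, the method makes at least $N$ calls or returns a point with value greater than $\epsilon$.
\end{itemize}
In particular, $\cN_{\cH}(\epsilon,R)\ge N$.
\end{lemma}

\begin{proof}
Let (\ref{eq:CN}) fail at $t\in[1,N]$. Put $\gamma=e^t\gamma_N$, $d=R/\sqrt N$, $\theta=t/(2N)\le1/2$ and $\beta=1-\theta$. Then $r(\gamma)<\rho:=\theta d/96$. Let $S$ be the function of Lemma \ref{lem:link}, and define
\[
\phi(u)=\int_u^\infty\bigl(\gamma-S(w-\theta d/4)\bigr)dw,\qquad
F(x)=\sum_{k=1}^N\beta^{k-1}\phi\bigl(x^{(k)}-\beta x^{(k+1)}\bigr),
\]
where $x^{(N+1)}$ stands for the constant $d$. The function $\phi$ is convex and nonnegative. It vanishes on $[\theta d/2,\infty)$, and it is affine with slope $-\gamma$ on $(-\infty,\theta d/4]$. Thus $F\ge0=F(d,\dots,d)$, and the derivatives of $F$ are bounded.

The linear part $\Gamma$ of the map $x\mapsto(x^{(k)}-\beta x^{(k+1)})_{k\le N}$ has norm at most $2$. For $(p,\nu,H)\in\cH$ and $\|h\|\le1$, Lemma \ref{lem:link} gives
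\[
\bigl|D^pF(x)[h]^p-D^pF(y)[h]^p\bigr|\le\frac{H}{2^{p+\nu}}\|\Gamma(x-y)\|^\nu\sum_k|(\Gamma h)^{(k)}|^p\le H\|x-y\|^\nu .
\]
This proves (a).

Suppose that $|x^{(l)}|<\theta d/8$ for $k\le l\le N$. Near $x$, the terms of $F$ with indices $l\ge k$ are affine, and their sum telescopes to a fixed constant minus $\gamma\beta^{k-1}x^{(k)}$. So $F$ coincides near $x$ with a fixed function $F_k$ of the first $k$ coordinates. Moreover, $\beta^N\ge e^{-t}$, so the last term alone gives
\begin{equation}\label{eq:gap}
F(x)\ge\beta^{N-1}\gamma\,(\beta d-x^{(N)})\ge\gamma_N(d/2-d/16)>\epsilon .
\end{equation}

For each orthonormal sequence $u_1,\dots,u_{k-1}$ in $\R^{2N}$, fix a countable dense subset of the unit sphere of its orthogonal complement. Let $\cU$ consist of the matrices whose successive columns are taken from these subsets.

Now run a method. After its $k$th query $y_k$, choose $u_k$ from the relevant subset so that $|\la u_k,y_l\ra|<\theta d/8$ for all $l\le k$. This is possible because $2k-1<2N$. Answer the query according to $F_k(\la u_1,\cdot\ra,\dots,\la u_k,\cdot\ra)$. If the method stops before its $N$th call, take its output as all the remaining points $y_k$, $k\le N$. By the preceding paragraph, all the answers agree with $F(U^Tx)$ for $U=(u_1,\dots,u_N)$, and (\ref{eq:gap}) applies to such an output.
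\end{proof}

Combining this lemma with Theorem \ref{thm:upper}, we obtain our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds for all $\epsilon,R>0$, in every dimension.
\begin{itemize}
\item[(a)] With the standard prior, Algorithm 1 returns an $\epsilon$-solution after at most
\[
C\bigl(\cN_{\cH}(\epsilon,R)+\ln p\bigr)
\]
calls, for every system $\cH$ of finite order $p$ that $f$ satisfies.
\item[(b)] Let $\cH_1,\cH_2,\dots$ be a finite or countable list of systems of order at most $P\le\infty$. There is a prior, depending only on the list, $\epsilon$ and $R$, with which Algorithm 1 returns an $\epsilon$-solution after at most
\[
C\bigl(\cN_{\cH_k}(\epsilon,R)+\ln(k+1)\bigr)
\]
calls, for every $k$ such that $f$ satisfies $\cH_k$.
\end{itemize}
\end{theorem}

\begin{proof}
The complexity of any system $\cH$ is finite by Corollary \ref{cor:holder}. By Lemma \ref{lem:hard}, condition (\ref{eq:CN}) holds for $N=\cN_{\cH}(\epsilon,R)+1$. Part (a) is now Theorem \ref{thm:upper} with $\Lambda=\log_2(10p^5)$. For (b), add the weight $1/(2k(k+1))$ to each of the two patterns that Lemma \ref{lem:two} provides for $\cH_k$, and apply the same theorem.
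\end{proof}

\subsection{The additive term is necessary}

Adding one known function to all members of a hard family does not make the family easier. We choose this function so that each member moves into a very small H\"older class, with a different order for each member. The starting point is the classical bisection family \cite{NY}.

\begin{theorem}\label{thm:K}
Let $K=2^N$ with an integer $N\ge1$, and let $\epsilon=K^{-5}/16$ and $R=1$. There are systems $\cH_i=\{(p_i,1,H_i)\}$, $1\le i\le K$, with $p_i\le K^{48K}$ and $\cN_{\cH_i}(\epsilon,1)\le1$, that have the following property. Any method which finds an $\epsilon$-solution on all $K$ classes makes at least $\log_2K$ calls on some univariate function from one of them.
\end{theorem}

\begin{proof}
\emph{The hard family.} Index the $K$ sequences of $N$ signs by $i$. For each of them put $c_0=0$, $c_{k+1}=c_k\pm8^{-k}/4$ and $I_k=[c_k-8^{-k},c_k+8^{-k}]$, and define
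\[
F_i=\max_{0\le k\le N}V_k,\qquad V_k(x)=4^{-k}\bigl(|x-c_k|-8^{-k}/2\bigr).
\]
The function $F_i$ is convex and $1$-Lipschitz, and $F_i''$ is a positive measure of mass $2$. For $l>k$ we have $|c_l-c_k|\le\frac27\,8^{-k}$. Hence $F_i(c_N)\le0$, whereas $F_i\ge V_N\ge8\epsilon$ outside $I_N$. Also, for $x\notin I_k$ and $l>k$,
\[
V_l(x)\le4^{-k}|x-c_k|/2\le V_k(x).
\]
So outside $I_k$ the function $F_i$ depends only on the first $k$ signs.

\emph{Smoothing.} Put $b=2(K+2)/\epsilon$, which is an integer with $2^{12}\le b\le K^{12}$. For $0\le l\le K$ let $n_l=b^{4l+1}$ and $\Omega_l=bn_l$. Take a $C^\infty$ probability density supported in $[-2/b,2/b]$, and convolve it, for every $l$, with $n_l$ uniform densities on $[-2/\Omega_l,2/\Omega_l]$. The resulting density $\chi$ is supported in $[-\epsilon,\epsilon]$. Its Fourier transform satisfies $|\hat\chi(\xi)|\le\min\{1,(\Omega_l/(2|\xi|))^{n_l}\}$ for each $l$. Therefore
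\begin{equation}\label{eq:tail}
\int_{|\xi|>\Omega_l}|\xi|^{p-1}|\hat\chi(\xi)|\,d\xi\le2\,\Omega_l^p\,2^{-n_l},\qquad1\le p<n_l .
\end{equation}

Define a smooth real function $h$ by $h(0)=h'(0)=0$ and the following rule. On the band $\Omega_{l-1}<|\xi|\le\Omega_l$, for $1\le l\le K$, the Fourier transform of $h''$ equals that of $-\chi*F_l''$, and outside these bands it is zero. By (\ref{eq:tail}) with $l=0$ and $p=1$, we have $|h''|\le b^22^{-b}\le\epsilon$. So $h(x)+\epsilon x^2/2$ is convex and lies between $0$ and $\epsilon x^2$. Set
\[
f_i(x)=(\chi*F_i)(x)+h(x)+\epsilon x^2/2 .
\]
This function is convex, $f_i(c_N)\le2\epsilon$, and $f_i\ge7\epsilon$ outside $I_N$. Thus its minimizers, and all its $\epsilon$-solutions, lie in $I_N\subset[-1,1]$.

\emph{Each class is easy.} The Fourier transform of $f_i''-\epsilon$ is bounded by $4|\hat\chi|$ and vanishes on the $i$th band. Let $p_i=b^{4i-1}\le K^{48K}$, so that $\Omega_{i-1}=p_i/b$, $n_i=b^2p_i$ and $\Omega_i=b^3p_i$. Fourier inversion and (\ref{eq:tail}) give
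\[
|f_i^{(p_i+1)}|\le\frac2\pi\Bigl(2(p_i/b)^{p_i}+2\bigl(b^3p_i2^{-b^2}\bigr)^{p_i}\Bigr)\le3(p_i/b)^{p_i}=:H_i .
\]
Hence $f_i$ satisfies $\cH_i$. In any dimension, a function satisfying $\cH_i$ differs on the unit ball from its Taylor polynomial of degree $p_i$ at zero by at most $H_i/(p_i+1)!\le3(e/b)^{p_i}\le\epsilon/2$. Minimizing this polynomial over the ball solves the problem in one call.

\emph{The union is hard.} Suppose that a method makes at most $N-1$ calls on every $f_i$. Let $y_1,\dots,y_N$ be its queries followed by its output, repeated if necessary. When $y_k$ is known, choose the $k$th sign so that $y_k$ is at distance at least $8^{-k}>\epsilon$ from $I_k$. This is possible because the two candidates for $I_k$ are separated by a gap of length $2\cdot8^{-k}$. Near $y_k$ the function $f_i$ then does not depend on the later signs, so the answers are consistent. The output $y_N$ lies outside $I_N$ and is not an $\epsilon$-solution.
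\end{proof}

Thus the logarithm in Theorem \ref{thm:main}(b) is optimal. Since $\ln\ln p_i=\cO(\ln K)$, no method satisfies Theorem \ref{thm:main}(a) with $o(\ln\ln p)$ in place of $\ln p$.

\subsection{Systems of unbounded order}

By Theorem \ref{thm:main}, one can adapt to all systems of finite order, or to any countable list of systems, at an additive cost that does not depend on $\epsilon$. The next theorem shows that this fails for the family of all systems.

\begin{theorem}\label{thm:no}
Let $\psi(\epsilon)$ be a positive integer for each $\epsilon\in(0,1)$, with $\psi(\epsilon)=\cO(\epsilon^{-\delta})$ for every $\delta>0$. Consider any method defined for all $n$ and $\epsilon$, with $R=1$. Then there are
\begin{itemize}
\item a system $\cH$ with $\cN_{\cH}(\epsilon,R')\le1$ for all $\epsilon,R'>0$, and
\item a sequence of accuracies $\epsilon\to0$ and, for each of them, a convex $C^\infty$ function on $\R^{2\psi(\epsilon)}$ that satisfies $\cH$ and has its minimizer in the unit ball,
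\end{itemize}
such that on this function the method makes at least $\psi(\epsilon)$ calls or fails to return an $\epsilon$-solution.
\end{theorem}

\begin{proof}
\emph{The hard families.} For $j\ge4$, the system $\{(p,1,1/j):2\le p\le j\}$ has radius $j(j\gamma)^{1/j}$ for small $\gamma$. Since $\psi$ is subpolynomial, we can choose $1>\epsilon_4>\epsilon_5>\dots\to0$ so that (\ref{eq:CN}) fails for this system at $t=1$, with $N=\psi(\epsilon_j)$, accuracy $2\epsilon_j$ and distance bound $1/2$. Let $F_j$ and $\cU_j$ be given by Lemma \ref{lem:hard}.

The sets $\cU_j$ are countable. Hence we can choose $U_{j,l}\in\cU_j$, for $l>j\ge4$, so that every finite sequence $(V_4,\dots,V_k)\in\cU_4\times\dots\times\cU_k$ equals $(U_{4,l},\dots,U_{k,l})$ for infinitely many $l$.

\emph{The common perturbation.} Let $F_j^\delta$ be the convolution of $F_j$ with the Gaussian density of covariance $\delta^2I$. Let $\|\cdot\|_{(k)}$ denote the largest supremum norm of the derivatives of orders $0,\dots,k$. The derivatives of $F_j$ are bounded, so $\|F_j^\delta-F_j\|_{(k)}\to0$ as $\delta\to0$, for each $k$. The $p$th derivative of the standard univariate Gaussian density has $L^1$ norm at most $\sqrt{p!}$, and therefore
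\[
\|D^{p+1}F_j^\delta(x)\|\le\sqrt{p!}\,\delta^{-p}\sup\|\nabla F_j\| .
\]
For $l=4,5,\dots$ we can thus choose first $p_l$ and then $\delta_l$, with $p_l\ge l$ increasing and $H_l:=p_l!/l^{p_l}\ge2$, so that
\begin{align}
\sup\|D^{p_l+1}F_j^{\delta_k}\|&\le H_l/(4l)&&\text{for }4\le j\le k<l,\label{eq:low}\\
\|F_j^{\delta_l}-F_j\|_{(p_l+1)}&\le2^{-l}\epsilon_l&&\text{for }4\le j\le l.\label{eq:high}
\end{align}
Define
\[
h_j(x)=-\sum_{l>j}\bigl(F_j^{\delta_l}-F_j^{\delta_{l-1}}\bigr)(U_{j,l}^Tx),\qquad
f_{j,U}(x)=F_j(U^Tx)+h_j(x)+\frac{\epsilon_j}2\|x\|^2 .
\]
By (\ref{eq:high}), the series converges with all its derivatives, and $\|h_j\|_{(j+1)}\le3\cdot2^{-j}\epsilon_j\le\epsilon_j/4$. So $f_{j,U}$ is strongly convex with parameter $\epsilon_j/2$. The minimizer of $f_{j,U}-h_j$ has norm at most $1/2$, and $\|\nabla f_{j,U}\|\le\epsilon_j/4$ at that point. Hence the minimizer of $f_{j,U}$ lies in the unit ball. Moreover, $\min f_{j,U}\le3\epsilon_j/8$, so a point with $F_j(U^Tx)>2\epsilon_j$ is not an $\epsilon_j$-solution.

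The last two terms of $f_{j,U}$ do not depend on $U$. Therefore a run of our method on $f_{j,U}$ can be simulated with an oracle for $F_j(U^Tx)$. By Lemma \ref{lem:hard}(b), there is $V_j\in\cU_j$ such that on $f_j:=f_{j,V_j}$ the method makes at least $\psi(\epsilon_j)$ calls or fails.

\emph{The system.} We claim that
\begin{equation}\label{eq:member}
H_{f_j,p_l}(1)\le H_l\qquad\text{if }j\ge p_l,\quad\text{or if }j<l\text{ and }U_{j,l}=V_j .
\end{equation}
In the first case, $H_{f_j,p_l}(1)\le1/j+\epsilon_j/4\le H_l$. In the second case, $F_j(V_j^Tx)$ and the $l$th term of $h_j$ add up to
\[
F_j^{\delta_{l-1}}(V_j^Tx)+(F_j-F_j^{\delta_l})(V_j^Tx).
\]
The first summand and the terms of $h_j$ with index below $l$ involve at most $2l$ functions covered by (\ref{eq:low}). They contribute at most $H_l/2$ to $\|D^{p_l+1}f_j\|$. By (\ref{eq:high}), the second summand and the terms with index above $l$ contribute at most $4\cdot2^{-l}\le H_l/2$. This proves (\ref{eq:member}).

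Now select $4=j_1<l_1<j_2<l_2<\dots$ so that $U_{j,l_k}=V_j$ for all $4\le j\le j_k$, and $j_{k+1}>p_{l_k}$. Let $\cH=\{(p_{l_k},1,H_{l_k}):k\ge1\}$. By (\ref{eq:member}), every $f_{j_k}$ satisfies $\cH$.

Finally, let $f$ satisfy $\cH$ and let $l=l_k$. On the ball of radius $R'$, the Taylor polynomial of $f$ of degree $p_l$ at zero has error at most $R'(R'/l)^{p_l}$, which tends to zero as $k\to\infty$. So one call suffices for every $\epsilon$ and $R'$.
\end{proof}

\subsection{Discussion}

The growth condition on $\psi$ in Theorem \ref{thm:no} cannot be relaxed to a power of $1/\epsilon$. Indeed, by Corollary \ref{cor:holder}, on any system of unbounded order Algorithm 1 makes $\cO(\epsilon^{-\delta})$ calls for every $\delta>0$.

The systems in Theorem \ref{thm:no} are very lacunary. On the usual classes of infinite order the loss need not occur. Consider the Gevrey system $\cH=\{(p,1,B^p(p!)^\sigma):p\ge2\}$ with fixed $B>0$, $\sigma>1$ and $R$, and let $\ell=\ln(1/\epsilon)\to\infty$. Corollary \ref{cor:holder} with $p=\lceil\ell\rceil$ bounds the number of calls by
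\begin{equation}\label{eq:gevrey}
\cO\bigl(\min\{\ell^{2\sigma-2},\ \ell^{2\sigma/3}\}\bigr).
\end{equation}
Conversely, $x^p/p!\le e^x$ gives $\omega(\tau)\ge\exp(-\sigma(B\tau)^{-1/\sigma})$, so $r(e^{-\ell/2})=\cO(\ell^{1-\sigma})$ by (\ref{eq:r}). Condition (\ref{eq:CN}) holds for $N=\cN_{\cH}(\epsilon,R)+1$. Taking $t=\min\{N,\ell/4\}$ in it gives $t/N^{3/2}=\cO(\ell^{1-\sigma})$, which shows that the order of (\ref{eq:gevrey}) is optimal. Thus Algorithm 1 with the standard prior is optimal on all these classes, without knowing $B$ or $\sigma$.

\section{Conclusion}

For deterministic convex minimization with exact derivatives, ignorance of the smoothness class has an additive cost. Up to an absolute factor in the number of calls, this cost is of order $\log K$ for the worst list of $K$ classes. For all systems of order at most $p$, it lies between the orders $\log\log p$ and $\log p$, and we have not closed this gap. For the family of all systems, no method keeps the cost bounded as $\epsilon\to0$.

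Algorithm 1 needs the distance bound $R$, and it is designed to save oracle calls rather than arithmetic. Its step is a fixed-point problem, and for $P=\infty$ a stage may use derivatives of order exponential in its length. It remains open whether the same guarantees can be obtained with convex auxiliary problems.

\appendix
\section{Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:model}}

We use Kolmogorov's inequality \cite{KOL}: if $u\in C^n(\R)$ and both $u$ and $u^{(n)}$ are bounded, then
\[
\|u^{(k)}\|_\infty\le\frac\pi2\,\|u\|_\infty^{1-k/n}\,\|u^{(n)}\|_\infty^{k/n},\qquad0<k<n .
\]
Call $g:\R\to\R$ \emph{admissible} if, for every triple $(k+1,\nu,H)\in\cH$, it belongs to $C^k$ and $|g^{(k)}(t)-g^{(k)}(t')|\le H|t-t'|^\nu$. We call $k$ the \emph{degree} of the triple. Put $\tau_0=\bar\tau(\gamma)$.

\emph{Intermediate degrees.} List the triples that attain the minimum in (\ref{eq:r}) on successive intervals of $(0,\tau_0]$, from right to left. Their exponents increase, so their degrees do not decrease. Let $q$ and $\bar q$ be the first and the last degree.

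We claim that for each integer $k\in[q,\bar q]$ there are $\alpha\in[k,k+1]$ and $H>0$ with two properties. First, $H\tau^\alpha\ge\omega(\tau)$ for all $\tau$, with equality at some point of $(0,\tau_0]$. Second,
\begin{equation}\label{eq:interp}
|g^{(k)}(t)-g^{(k)}(t')|\le2H|t-t'|^{\alpha-k}\quad\text{for all admissible }g .
\end{equation}
If $k$ is the degree of a listed triple, use that triple. For $k=q$ use the first one, which gives equality at $\tau_0$. Otherwise $k=(1-s)k'+sk''$ with $0<s<1$, where $k'<k''$ are the degrees of two consecutive listed triples, with exponents $\alpha',\alpha''$ and constants $H',H''$. Kolmogorov's inequality for $u=g^{(k')}(\cdot+t-t')-g^{(k')}$ gives (\ref{eq:interp}) with $\alpha=(1-s)\alpha'+s\alpha''$ and $H=(H')^{1-s}(H'')^s$. The monomial $H\tau^\alpha$ is a geometric mean of the two given ones. So it dominates $\omega$ and equals it at the common endpoint of their intervals. This proves the claim.

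\emph{The pattern.} Let $L$ be the largest integer with $3^Lq\le\bar q$. For $k=q_l=3^lq$, denote the exponent, the constant and the point of equality by $\alpha_l$, $H_l$ and $\tau_l$. Put $\alpha_{-1}=0$, $H_{-1}=\gamma$, $\tau_{L+1}=0$ and $b_l=\alpha_l-\alpha_{l-1}$. Then $b_l\ge1$, the points $\tau_l$ are nonincreasing by concavity, and
\begin{equation}\label{eq:chain}
H_l\tau_l^{\alpha_l}=\omega(\tau_l)\le H_{l-1}\tau_l^{\alpha_{l-1}},\qquad0\le l\le L .
\end{equation}
On $(\tau_{l+1},\tau_l)$ we have $\alpha(\tau)\le3q_l+1\le4\alpha_l$. By (\ref{eq:rform}) and summation by parts,
\[
r(\gamma)\le4Z,\qquad\text{where }Z=\sum_{l=0}^Lb_l\tau_l .
\]
Set $n_l=\lfloor2(L+1)b_l\tau_l/Z\rfloor$. Then $L+1\le\sum_ln_l\le2(L+1)$, so $\pi=(q;n_0,\dots,n_L)$ is a pattern of order at most $p$. Moreover, $s_l\le2b_l\tau_l/Z\le8b_l\tau_l/r(\gamma)$. For a single triple we have $L=0$ and $q=p-1$.

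\emph{The error.} Let $T=r(\gamma)/256$, $\|h\|\le\kappa T$ and $\|v\|=1$. The function
\[
g(t)=\kappa^{-1}\la\nabla f(y+th/T),v\ra
\]
is admissible, because all exponents are at least one. Apply the rule of $\pi$ to $g$ on $[0,T]$, with steps $t_l=s_lT$. The resulting estimate of $g(T)$ is $\kappa^{-1}\la\nabla\Phi^\pi_y(h),v\ra$. It remains to show that its error is at most $\gamma$.

Put $\sigma_l=\tau_l/8$ and $x_l=t_l/\sigma_l\le b_l/4$. After step $l$, let $e_{l,j}$ be the difference between the $j$th derivatives of $g$ and of the current polynomial at the current center. Put $e_{L+1,j}=0$. We prove by descending induction that
\begin{equation}\label{eq:ind}
|e_{l,j}|\,\sigma_l^j\le H_{l-1}\sigma_l^{\alpha_{l-1}},\qquad0\le j\le q_l .
\end{equation}
For $k\le q_l$ we have $|e_{l+1,k}|\le H_l\sigma_l^{\alpha_l-k}$. This is trivial for $l=L$. For $l<L$ it follows from (\ref{eq:ind}) at level $l+1$, since $\sigma_{l+1}\le\sigma_l$ and $k\le\alpha_l$. Taylor's formula and (\ref{eq:interp}) give
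\[
|e_{l,j}|\le\sum_{k=j}^{q_l}|e_{l+1,k}|\frac{t_l^{k-j}}{(k-j)!}+\frac{2H_l\,t_l^{\alpha_l-j}}{(q_l-j)!}.
\]
Multiply by $\sigma_l^j$ and use $x_l^{\alpha_l-q_l}\le e^{x_l}$, followed by (\ref{eq:chain}). We obtain
\[
|e_{l,j}|\,\sigma_l^j\le3e^{2x_l}H_l\sigma_l^{\alpha_l}\le3\cdot2^{b_l}\,8^{-b_l}H_{l-1}\sigma_l^{\alpha_{l-1}}.
\]
Since $b_l\ge1$, this proves (\ref{eq:ind}). The case $l=j=0$ reads $|e_{0,0}|\le\gamma$, as required. \qed

\subsection{A smooth step of prescribed height}

The following construction by repeated convolution is classical; see \cite[Section 1.3]{HOR}. We fit its widths to the system.

\begin{lemma}\label{lem:link}
Suppose that $r(\gamma)\le\rho<\infty$. There is a nondecreasing $C^\infty$ function $S$, equal to $0$ on $(-\infty,0]$ and to $\gamma$ on $[24\rho,\infty)$, such that
\[
|S^{(p-1)}(t)-S^{(p-1)}(t')|\le2^{-p-\nu}H|t-t'|^\nu\quad\text{for all }(p,\nu,H)\in\cH .
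\]
\end{lemma}

\begin{proof}
Put $\tau_0=\bar\tau(\gamma)$. For $j\ge1$, let $w_j$ be $2^{-j}\rho$ plus the length of the interval $\{\tau\in(0,\tau_0):\alpha(\tau)>j-1\}$. These numbers are positive and nonincreasing. By (\ref{eq:rform}),
\[
\sum_jw_j=\rho+\int_0^{\tau_0}\lceil\alpha(\tau)\rceil\,d\tau\le3\rho .
\]
For $s<\tau_0$, at least $\alpha(s)$ of the numbers $w_j$ exceed $s$. Hence, for every $\tau>0$,
\begin{equation}\label{eq:prod}
\gamma\prod_j\min\{1,\tau/w_j\}=\gamma\exp\Bigl(-\int_\tau^\infty\#\{j:w_j>s\}\frac{ds}s\Bigr)\le\omega(\tau).
\end{equation}

Let $S/\gamma$ be the distribution function of a sum of independent random variables that are uniform on $[0,8w_j]$, $j\ge1$. The derivative of the $j$th uniform density is a measure of total variation $2/(8w_j)$. Thus $S\in C^\infty$, and
\[
|S^{(k)}|\le\frac{2^{k-1}\gamma}{8^kw_1\cdots w_k},\qquad k\ge1 .
\]
Fix a triple and put $k=p-1$. Inequality (\ref{eq:prod}) at $\tau=w_p$ gives $\gamma/(w_1\cdots w_k)\le Hw_p^\nu$. Using the bounds on $S^{(k)}$ and $S^{(k+1)}$, we obtain
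\[
|S^{(k)}(t)-S^{(k)}(t')|\le4^{-k}Hw_p^\nu\min\Bigl\{1,\frac{|t-t'|}{8w_p}\Bigr\}\le4^{-k}8^{-\nu}H|t-t'|^\nu .
\]
Since $k\ge1$, we have $4^k8^\nu\ge2^{p+\nu}$.
\end{proof}

\end{document}
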